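\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\LXY}{L^{(X,Y)}}

\begin{document}

\title{A Short Proof of the Common Randomness Capacity Bounds for Polish-Alphabet Sources with Finite Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe independent and identically distributed (i.i.d.) samples of a pair of sources with Polish alphabets and finite mutual information. The first terminal can reach the second through a memoryless channel of finite capacity. Labidi, Ezzine, Wiese, Deppe and Boche gave single-letter lower and upper bounds on the common randomness (CR) capacity of this model. We give a short, self-contained proof of their theorem. The entire protocol comes from one maximality argument in the style of Feinstein, with no random codebook, no binning and no separate channel code. The proof does not need their continuity assumption on the source, and it shows that the two bounds coincide whenever the channel capacity is positive.
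\end{abstract}

\section{Introduction}

In common randomness (CR) generation, two terminals turn correlated observations and a limited amount of communication into a random variable that both of them know with high probability. The CR capacity is the largest entropy per source sample that this variable can have. CR is a basic resource for identification and for secret key agreement; see \cite{AC,STW}.

Ahlswede and Csisz\'ar \cite{AC} found the CR capacity of finite sources with one-way communication. Gaussian sources were treated in \cite{Gaussian} and countable alphabets in \cite{Countable}. Labidi, Ezzine, Wiese, Deppe and Boche \cite[Theorem 10]{Polish} then considered sources on Polish alphabets with $I(X;Y)<\infty$ and continuous $x\mapsto P_{Y|X}(\cdot|x)$, together with a memoryless channel of finite capacity. They obtained single-letter lower and upper bounds that agree outside an at most countable set of discontinuity points. These bounds are also the result listed for this model in the recent survey \cite{Survey}.

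The proof in \cite{Polish}, written out for absolutely continuous sources, is the only proof of this theorem that we know of. It draws a random codebook, divides it into bins, protects the bin index with a channel code and estimates four error events. The estimates rest on three theorems from Mitran's theory of typicality in the weak topology \cite{Mitran}, including a conditional typicality theorem and two-sided large deviation bounds. The converse takes its single-letterization from \cite{AC}.

Other tools for general alphabets have been applied to neighboring problems. Liu, Cuff and Verd\'u \cite{LCV} generate keys over noiseless links with a stochastic likelihood encoder and the soft covering lemma. Li and Anantharam \cite{LA} derive a one-shot Wyner--Ziv theorem on Polish spaces from their Poisson matching lemma. To use the latter here, one would need that lemma, a truncation of the infinite codebook, a lower bound on the entropy of the selected index, and one realization of the Poisson process that meets all requirements.

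Our contribution is a proof that needs none of these tools and invokes no coding theorem, not even the one for finite alphabets. We take a largest family of disjoint encoding sets, none of them too small, that have disjoint and reliable decoding sets. The decoding sets occupy a vanishing fraction of the receiver's space. Hence the encoding sets cover almost all of the sender's space, since otherwise there would be room for one more pair. This family is the protocol, and its analysis uses only the weak law of large numbers and Markov's inequality. The argument applies directly to every source on Polish alphabets with $I(X;Y)<\infty$. We also prove the converse in full, and observe that the two bounds agree for every channel of finite positive capacity.

The ingredients have well-known origins. The maximal-code method is due to Feinstein \cite{Feinstein}, and Ahlswede and K\"orner \cite{AK} used maximal codes for source coding with side information. Selecting source sequences by their conditional probability of a decoding failure goes back to Wyner \cite{Wyner75}; see \cite{IM} for general sources. Decoding from the side information and the channel output together, without bins, follows Tuncel \cite{Tuncel} and the hybrid coding of Minero, Lim and Kim \cite{MLK}. The auxiliary variable in our converse is the classical one of \cite{AK,Wyner75}, used for key generation in \cite{LCV}, and the equality of the bounds is a standard time-sharing argument. What we add is the single maximality argument that builds the sender's quantizer, the channel inputs and the decoder at once.

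\textit{Paper Outline:} Section \ref{sec:prelim} fixes the notation and proves one elementary lemma. Section \ref{sec:model} describes the model and states the theorem. Section \ref{sec:proof} contains the proof, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polish Alphabets and Mutual Information}

A Polish space is a separable, completely metrizable space, and it always carries its Borel $\sigma$-algebra. Finite products and finite disjoint unions of Polish spaces are Polish. A random variable (RV) with values in a Polish space has a regular conditional distribution given any other RV \cite{Klenke}. The topology plays no other role below.

Logarithms are to base $2$, and $R-V-S$ denotes a Markov chain. If $P_{VS}$ has a density $f$ with respect to $P_V\times P_S$, then $I(V;S)=\mathbb E\log f(V,S)$; otherwise $I(V;S)=\infty$. The negative part of $\log f(V,S)$ is always integrable. On arbitrary alphabets we have the chain rule
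\[
I(R;V,S)=I(R;V)+I(R;S|V),
\]
whose last term is non-negative and vanishes if $R-V-S$ \cite{Wyner78}. It implies the data processing inequality and the additivity of mutual information over independent pairs. If $K$ has a finite alphabet $\mc K$, then $I(K;S)=H(K)-H(K|S)$, and Fano's inequality states that $H(K|S)\le 1+\Pr\{K\ne\Psi(S)\}\log|\mc K|$ for every measurable map $\Psi$ into $\mc K$.

\subsection{Typicality via the Information Density}

For $\mc G\subseteq\mc V^n\times\mc S^n$, write $\mc G(v^n)=\{s^n:(v^n,s^n)\in\mc G\}$. The following lemma is standard (cf.\ \cite{Han}).

\begin{lemma}\label{lem:typ}
Let $I=I(V;S)<\infty$ and $\delta>0$. There are measurable sets $\mc E_n\subseteq\mc V^n\times\mc S^n$ such that
\begin{enumerate}
\item[(a)] $P_{VS}^n(\mc E_n)\to1$ as $n\to\infty$;
\item[(b)] $P_S^n(\mc E_n(v^n))\le 2^{-n(I-\delta)}$ for every $v^n$;
\item[(c)] $P_{VS}^n(\mc G)\le 2^{n(I+\delta)}\sup_{v^n}P_S^n(\mc G(v^n))$ for every measurable $\mc G\subseteq\mc E_n$.
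\end{enumerate}
\end{lemma}

\begin{proof}
The density $f$ satisfies $\int f(v,s)\,P_S(ds)=1$ for $P_V$-almost every $v$. Set $f(v,\cdot)=1$ for the other $v$, so that this holds for all $v$. Let $f_n(v^n,s^n)=\prod_{j=1}^n f(v_j,s_j)$ and
\[
\mc E_n=\{2^{n(I-\delta)}\le f_n\le 2^{n(I+\delta)}\}.
\]
Part (a) is the weak law of large numbers for $\log f(V,S)$. Part (b) is Markov's inequality for $f_n(v^n,\cdot)$ under $P_S^n$. Part (c) follows by integrating $f_n$ over $\mc G$ with respect to $P_V^n\times P_S^n$.
\end{proof}

\section{System Model, Definitions and Main Result}\label{sec:model}

\subsection{System Model and Definitions}\label{subsec:model}

We use the model of \cite{Polish} without its continuity assumption. Let $P_{XY}$ be any distribution on a product $\mc X\times\mc Y$ of Polish spaces with $I(X;Y)<\infty$, and let $(X^n,Y^n)\sim P_{XY}^n$. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. A memoryless channel $W$, given by a Markov kernel between arbitrary measurable spaces, leads from $A$ to $B$. Its Shannon capacity
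\[
C(W)=\sup_{P_T}I(T;Z),
\]
where $Z$ is the output for the input $T$, is assumed finite. Neither terminal has any further randomness.

A protocol of block length $n$ consists of a finite set $\mc K$ and three measurable maps:
\begin{itemize}
\item $\Phi$, which gives the output $K=\Phi(X^n)\in\mc K$ of Terminal $A$;
\item $\Lambda$, which gives the channel input $T^n=\Lambda(X^n)$;
\item $\Psi$, which gives the output $L=\Psi(Y^n,Z^n)\in\mc K$ of Terminal $B$.
\end{itemize}
Here $Z^n$ has distribution $W^n(\cdot|T^n)$ given $(X^n,Y^n)$.

\begin{definition}
A rate $H$ is achievable if there is a constant $c\ge0$ with the following property: for all $\epsilon,\gamma>0$ and all large $n$, some protocol of block length $n$ satisfies
\begin{align}
\Pr\{K\ne L\}&\le\epsilon,\label{eq:error}\\
|\mc K|&\le2^{cn},\label{eq:size}\\
\tfrac1nH(K)&>H-\gamma.\label{eq:rate}
\end{align}
\end{definition}

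\begin{definition}
The CR capacity $C_{CR}(P_{XY},W)$ is the supremum of the achievable rates.
\end{definition}

\subsection{Main Result}

Call $U$ \emph{admissible for} $r\in\mathbb R$ if it takes values in a Polish space, is generated from $X$ by a Markov kernel $P_{U|X}$, and satisfies
\[
U-X-Y,\qquad I(U;X)-I(U;Y)\le r.
\]
The difference is well defined because $I(U;Y)\le I(X;Y)<\infty$. Put
\[
\LXY(r)=\sup\{I(U;X):U\text{ is admissible for }r\}.
\]
No $U$ is admissible for $r<0$, and we set $\LXY(r)=0$ there.

\begin{theorem}\label{thm:main}
In the model of Section \ref{subsec:model}, with $I(X;Y)<\infty$ and $C(W)<\infty$,
\begin{align}
C_{CR}(P_{XY},W)&\ge\sup_{\alpha>0}\LXY(C(W)-\alpha),\label{eq:lower}\\
C_{CR}(P_{XY},W)&\le\inf_{\alpha>0}\LXY(C(W)+\alpha).\label{eq:upper}
\end{align}
The two bounds are equal unless $C(W)$ is a point of discontinuity of $\LXY$, and the only possible such point is $0$. In particular, if $C(W)>0$, then $C_{CR}(P_{XY},W)=\LXY(C(W))$, and this rate is itself achievable.
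\end{theorem}

\begin{remark}
The bounds \eqref{eq:lower} and \eqref{eq:upper} are those of \cite[Theorem 10]{Polish}, which allows countably many exceptional values of $C(W)$. The one exception left here cannot be removed. If $X=Y$ is a fair bit and $C(W)=0$, the two bounds are $0$ and $1$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Proof of the Lower Bound}

If $C(W)=0$, then \eqref{eq:lower} says only that $C_{CR}(P_{XY},W)\ge0$, which constant outputs show. Otherwise, let $U$ be admissible for some $r<C(W)$. We show that $I(U;X)$ is achievable.

Choose an input--output pair $(\bar T,\bar Z)$ of $W$, independent of $(U,X,Y)$, with $I(\bar T;\bar Z)>r$. Put $V=(U,\bar T)$ and $S=(Y,\bar Z)$, and let
\[
a=I(V;X)=I(U;X),\qquad b=I(V;S)=I(U;Y)+I(\bar T;\bar Z).
\]
Then $a<b\le I(X;Y)+C(W)<\infty$. Fix $\epsilon,\gamma>0$ and $0<\delta<\min\{\gamma,(b-a)/3\}$. Let $\mc A$ and $\mc B$ be the sets that Lemma \ref{lem:typ} gives for the pairs $(V,X)$ and $(V,S)$, respectively. We suppress the dependence on $n$.

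Let $(V^n,X^n,S^n)$ consist of $n$ i.i.d.\ copies of $(V,X,S)$. For $v^n=(u^n,t^n)$, define
\[
\Gamma(\cdot|v^n,x^n)=P_{Y|X}^n(\cdot|x^n)\times W^n(\cdot|t^n).
\]
This kernel has two roles. By $U-X-Y$ and the independence of $(\bar T,\bar Z)$, it is the conditional distribution of $S^n$ given $(V^n,X^n)$. It is also the distribution of what Terminal $B$ sees when Terminal $A$ observes $x^n$ and sends $t^n$.

\textbf{Code Construction:} A \emph{code} is a list of $M\ge0$ triples $(v_k^n,\mc D_k,\mc F_k)$, $1\le k\le M$, of a word $v_k^n=(u_k^n,t_k^n)$ and two measurable sets, such that
\begin{enumerate}
\item[(i)] the sets $\mc D_k\subseteq\mc A(v_k^n)$ are pairwise disjoint, and so are the sets $\mc F_k\subseteq\mc B(v_k^n)$;
\item[(ii)] $\Gamma(\mc F_k^c|v_k^n,x^n)\le\epsilon/2$ for every $k$ and every $x^n\in\mc D_k$;
\item[(iii)] $P_X^n(\mc D_k)\ge2^{-n(a+2\delta)}$ for every $k$.
\end{enumerate}
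The empty list is a code, and (i) and (iii) force
\begin{equation}\label{eq:M}
M\le2^{n(a+2\delta)}.
\end{equation}
For each $n$, take a code with the largest $M$, and put $\mc D=\bigcup_k\mc D_k$ and $\mc F=\bigcup_k\mc F_k$.

\textbf{Encoder:} If $X^n\in\mc D_k$, Terminal $A$ outputs $K=k$ and sends $t_k^n$. If $X^n\notin\mc D$, it outputs $K=0$ and sends a fixed word.

\textbf{Decoder:} If $(Y^n,Z^n)\in\mc F_k$, Terminal $B$ outputs $L=k$. If $(Y^n,Z^n)\notin\mc F$, it outputs $L=0$.

\textbf{Verification of \eqref{eq:error}, \eqref{eq:size} and \eqref{eq:rate}:} We first show that
\begin{equation}\label{eq:cover}
P_X^n(\mc D)\to1.
\end{equation}
By \eqref{eq:M} and Lemma \ref{lem:typ}(b), the decoding sets take up little room:
\[
P_S^n(\mc F)\le M\,2^{-n(b-\delta)}\le2^{-n(b-a-3\delta)}\to0.
\]
Together with Lemma \ref{lem:typ}(a), this shows that the measurable function $q(v^n,x^n)=\Gamma(\mc B(v^n)^c\cup\mc F\,|\,v^n,x^n)$ satisfies
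\begin{equation}\label{eq:q}
\mathbb E\,q(V^n,X^n)\le P_{VS}^n(\mc B^c)+P_S^n(\mc F)\to0.
\end{equation}
Let
\[
\mc G=\{(v^n,x^n)\in\mc A:\ x^n\notin\mc D,\ q(v^n,x^n)\le\epsilon/2\}.
\]
For any $v^n$, appending the triple $\bigl(v^n,\mc G(v^n),\mc B(v^n)\setminus\mc F\bigr)$ to the code preserves (i) and (ii). Since $M$ is largest, the new triple must violate (iii). Thus $P_X^n(\mc G(v^n))<2^{-n(a+2\delta)}$ for every $v^n$, and Lemma \ref{lem:typ}(c) gives $P_{VX}^n(\mc G)\le2^{-n\delta}$. Consequently,
\[
P_X^n(\mc D^c)\le P_{VX}^n(\mc A^c)+\Pr\{q(V^n,X^n)>\epsilon/2\}+2^{-n\delta}.
\]
The first term tends to $0$ by Lemma \ref{lem:typ}(a), and the second by \eqref{eq:q} and Markov's inequality. This proves \eqref{eq:cover}.

By (ii), $\Pr\{K\ne L\}\le\epsilon/2+P_X^n(\mc D^c)$, so \eqref{eq:error} holds for large $n$. By \eqref{eq:M}, $|\mc K|=M+1\le2^{n(b+1)}$, so \eqref{eq:size} holds with $c=I(X;Y)+C(W)+1$. Finally, (i) and Lemma \ref{lem:typ}(b) give $P_X^n(\mc D_k)\le2^{-n(a-\delta)}$. Hence, for large $n$,
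\[
\frac1nH(K)\ge\frac1n\sum_{k=1}^MP_X^n(\mc D_k)\log\frac1{P_X^n(\mc D_k)}\ge P_X^n(\mc D)\,(a-\delta)>a-\gamma,
\]
which is \eqref{eq:rate} for $H=a=I(U;X)$.

Since $c$ does not depend on $U$, the supremum of these rates is achievable as well. That supremum is the right-hand side of \eqref{eq:lower}. \qed

\subsection{Proof of the Upper Bound}

Let $H$ be achievable with constant $c$, and fix $\alpha,\gamma>0$. Take $\epsilon$ small and $n$ large, so that $1/n+\epsilon c\le\alpha$ and some protocol satisfies \eqref{eq:error}--\eqref{eq:rate}. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of all other RVs, and put
\[
U=(J,K,X^{J-1}).
\]
This RV takes values in a finite disjoint union of Polish spaces. The pair $(X_J,Y_J)$ has distribution $P_{XY}$ and is independent of $J$. Moreover $U-X_J-Y_J$, because $U$ is a function of $(J,X^n)$, and $Y_J$ has distribution $P_{Y|X}(\cdot|X_J)$ given $(J,X^n)$.

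The chain rule and the independence of the samples give
\begin{align}
nI(U;X_J)&=\sum_{j=1}^nI(K,X^{j-1};X_j)=I(K;X^n)=H(K),\label{eq:UX}\\
nI(U;Y_J)&=\sum_{j=1}^nI(K,X^{j-1};Y_j)\overset{(a)}{\ge}\sum_{j=1}^nI(K,Y^{j-1};Y_j)=I(K;Y^n).\label{eq:UY}
\end{align}
Step $(a)$ is data processing along $(K,Y^{j-1})-(K,X^{j-1})-Y_j$. This is a Markov chain because the distribution of $Y^{j-1}$ given $(X^n,Y_j)$ depends only on $X^{j-1}$. For the channel,
\begin{equation}\label{eq:channel}
I(K;Z^n|Y^n)\le I(K,Y^n;Z^n)\overset{(b)}{\le}I(T^n;Z^n)\le\sum_{j=1}^nI(T^n,Z^{j-1};Z_j)\overset{(c)}{=}\sum_{j=1}^nI(T_j;Z_j)\le nC(W),
\end{equation}
where $(b)$ uses $(K,Y^n)-T^n-Z^n$ and $(c)$ uses that $W$ is memoryless. Subtract \eqref{eq:UY} from \eqref{eq:UX}, and apply \eqref{eq:channel} and Fano's inequality:
\begin{align*}
n\bigl[I(U;X_J)-I(U;Y_J)\bigr]\le H(K|Y^n)&=I(K;Z^n|Y^n)+H(K|Y^n,Z^n)\\
&\le nC(W)+1+\epsilon cn\le n(C(W)+\alpha).
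\end{align*}
So $U$ is admissible for $C(W)+\alpha$. By \eqref{eq:rate} and \eqref{eq:UX},
\[
H-\gamma<I(U;X_J)\le\LXY(C(W)+\alpha).
\]
As $\alpha$ and $\gamma$ were arbitrary, \eqref{eq:upper} follows. \qed

\subsection{Equality of the Bounds}

The function $\LXY$ is non-decreasing, so the two bounds are its left and right limits at $C(W)$. It vanishes for $r<0$, and $0\le\LXY(r)\le r+I(X;Y)$ for $r\ge0$.

Let $U_0$ and $U_1$ be admissible for $r_0$ and $r_1$. Draw $Q\in\{0,1\}$ with $\Pr\{Q=1\}=\lambda$ independently of $(X,Y)$, then generate $U_Q$ from $X$ by the corresponding kernel, and put $U=(Q,U_Q)$. Then $U-X-Y$ and
\[
I(U;X)=(1-\lambda)I(U_0;X)+\lambda I(U_1;X),
\]
and the same identity holds with $Y$ in place of $X$. Hence $U$ is admissible for $(1-\lambda)r_0+\lambda r_1$, and taking suprema shows that $\LXY$ is concave on $[0,\infty)$. A finite concave function on $[0,\infty)$ is continuous on $(0,\infty)$, so $0$ is the only possible point of discontinuity. Theorem \ref{thm:main} is proved. \qed

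\begin{remark}
The proof also covers an input constraint $\frac1n\sum_jg(t_j)\le P$, where $g\ge0$ is measurable and $g(t_*)<P$ for some letter $t_*$. In that case $C(W)$ is the supremum of $I(T;Z)$ subject to $\mathbb E\,g(T)\le P$, again assumed finite. In the lower bound, mix the distribution of $\bar T$ with a small mass at $t_*$, so that $\mathbb E\,g(\bar T)<P$ and still $I(\bar T;\bar Z)>r$. Delete from $\mc A$ all pairs whose word $t^n$ violates the constraint, and send $(t_*,\dots,t_*)$ when $K=0$. By the law of large numbers, $\mc A$ keeps the properties in Lemma \ref{lem:typ}. In \eqref{eq:channel}, use $\sum_jI(T_j;Z_j)\le nI(T_J;Z_J)\le nC(W)$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have derived the CR capacity bounds of \cite{Polish} from one maximal code and the chain rule, for all sources on Polish alphabets with finite mutual information and all memoryless channels of finite capacity. The authors of \cite{Polish} ask where the discontinuities lie and what the CR capacity is there. In this model there are none at positive channel capacity, where the CR capacity equals $\LXY(C(W))$. For $C(W)=0$ we prove the same two bounds as \cite{Polish} and do not determine the exact value.

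\end{document}
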